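# Sharp Thresholds for Testing and Selecting Individual Random Effects in Linear Mixed-Effects Models with I.I.D. Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Selection theory for the linear mixed effects model (LMM) usually requires every nonzero effect to be strong. We drop this requirement and determine, up to constants, how large the variance of one random slope must be for it to be found. There are $n$ subjects with $m\ge2$ visits, $N=nm$ observations and $q$ candidates, with $N^3\le q\le e^{cn}$. The model is sub-Gaussian with bounded total signal, and the covariates are i.i.d. with an unknown, well-conditioned covariance. Neither the fixed effects nor the precision matrix need be sparse.

If the standard deviations of the random effects sum to at most $R$, where $1\le R^2\le N/\log q$, the minimax testing threshold is of order $(\sqrt n+R^2\log q)/N$. It is attained in polynomial time. If at most $s$ random effects are nonzero, where $2\le s\le c\max(n/\log q,\,N/\log^2q)$, the threshold is of order
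$$\frac{\sqrt n}{N}+\frac{\nu(\nu+\sqrt{n\nu})}{N^2},\qquad \nu=s\log q .$$
For simultaneous selection, the term $\sqrt n/N$ becomes $\sqrt{n\log q}/N$. With $m$ fixed, the parametric testing rate therefore persists up to $\nu\asymp n^{2/3}$, whereas the corresponding limit for a fixed effect is $n^{1/2}$. Under the $k$-part bipartite planted clique conjecture, with $m$ fixed and $q$ polynomial in $n$, polynomial-time tests lose this gain, up to logarithmic factors.

**Key Words:** Computational barrier; minimax testing; random slopes; variable selection.

## 1 Introduction

A central use of the LMM is to learn which covariates act differently in different subjects. Wang, Song and Zhu (2010) approached this task by doubly regularized REML. Their penalty on the random effects covariance $D$ is the sum of the row norms of its Cholesky factor,
$$J(D)=\sum_k\sqrt{D_{kk}},$$
and they established an oracle property for an adaptive version in fixed dimension. Such a property concerns a fixed parameter, at which every nonzero effect eventually becomes obvious. With many candidates, some effects will be too weak to see. An investigator then needs to know whether a selected slope really varies, or whether it has borrowed its variation from correlated covariates that were missed.

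Later work has not, to our knowledge, settled this question. Bondell et al. (2010) and Ibrahim et al. (2011) also work in fixed dimension. Fan and Li (2012) and Li et al. (2018) allow growing dimension under sparsity and signal strength conditions. Law and Ritov (2019) and Li, Cai and Li (2022) study variance components in the presence of sparse fixed effects. Yue, Lila and Shojaie (2024) allow more random effects than visits, but estimate a sparse diagonal $D$. Chen, Wang and Yu (2026) prove selection consistency for unstructured $D$ under an irrepresentable condition, with the true fixed effects plugged in. Ramesh, Murthy and Tyagi (2019) obtain a sharp sample complexity for isotropic covariates, independent random coefficients and no fixed effects. Several of these papers allow designs that ours does not.

For a fixed effect the answer is known. When the covariance of the covariates is unknown, inference on one of $s$ nonzero coefficients has rate $N^{-1/2}+s\log q/N$ (Cai and Guo, 2017). The parametric rate thus ends at $s\log q\asymp\sqrt N$. See also Bradic, Fan and Zhu (2022) and Xie and Huang (2026).

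In this paper we give the corresponding theory for random effects, under the i.i.d. design and the dimension ranges stated in the abstract. There are three findings.

1. The penalty $J$ measures the intrinsic difficulty of the problem. Over the ball $J(D)\le R$, the unavoidable price of the other random effects is of order $R^2\log q/N$. This price comes from their correlations. Independent random effects can be selected at the optimal rate with no sparsity at all, even where the fixed effects cannot be tested.
2. Under sparsity and with $m$ fixed, the price is of order $(s\log q/n)^{3/2}$. This produces the boundary $n^{2/3}$.
3. Under a planted clique hypothesis and with $m$ fixed, the price in polynomial time is $s/n$ up to logarithms, once $s$ exceeds $\sqrt n$ by a polynomial factor.

Section 2 introduces the model and the basic statistic. Section 3 gives the algorithm, Section 4 states the theorems, and Section 5 discusses their scope. All proofs are in the Supplemental Material.

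## 2 Method

### 2.1 Linear Mixed Model

Each of $q$ covariates may carry a fixed and a random effect:
$$Y_{ij}=z_{ij}^T(\beta+b_i)+\epsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,m. \tag{1}$$
Fix $M\ge4$. A centered random vector $\zeta$ is called $M$-sub-Gaussian if $\|v^T\zeta\|_{\psi_2}\le M\{E(v^T\zeta)^2\}^{1/2}$ for all $v$. Every centered normal vector qualifies. We assume the following.

**A1.** The $z_{ij}$, the $b_i$ and the $\epsilon_{ij}$ form three independent i.i.d. families. They are centered and $M$-sub-Gaussian, with covariances $\Sigma$, $D$ and $\sigma^2$.

**A2.** $M^{-1}I\preceq\Sigma\preceq MI$, and $\|\beta\|^2+\operatorname{tr}D+\sigma^2\le M$.

**A3.** $m\ge2$, $q\ge N$ and $\log q\le c_0n$, for a sufficiently small $c_0=c_0(M)$.

Condition A3 forces $n$ and $q$ to be large. Positive constants $c$ and $C$, and those implicit in $\asymp$, depend only on $M$ unless stated otherwise. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm.

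A random intercept and a subject-specific shift of the covariates can be added when there are at least four visits. Differences of disjoint pairs of visits remove both and return model (1), with $\lfloor m/2\rfloor$ visits and a larger $M$.

### 2.2 Testing and Selection Thresholds

Let $S=\{k:D_{kk}>0\}$, and let $\mathcal P$ be a class of laws satisfying A1 and A2.

The *testing threshold* $\rho_{\rm test}(\mathcal P)$ is the infimum of those $\rho$ for which some test of $D_{11}=0$ against $D_{11}\ge\rho$ has both error probabilities at most $0.1$ throughout $\mathcal P$.

The *selection threshold* $\rho_{\rm sel}(\mathcal P)$ is the infimum of those $\rho$ for which some selector $\hat S$ satisfies
$$\{k:D_{kk}\ge\rho\}\subseteq\hat S\subseteq S \tag{2}$$
with probability at least $0.9$ throughout $\mathcal P$. Weak effects may be present and may be missed, but no false effect may be reported. Clearly $\rho_{\rm test}\le\rho_{\rm sel}$.

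We study the class $\mathcal P_J(R)$ defined by $J(D)\le R$, and the class $\mathcal P_0(s)$ defined by $|S|\le s$. Our first upper bound involves the smaller quantity
$$\Lambda(D)=\max_{\|a\|_\infty\le1}a^TDa\ \le\ J(D)^2\ \le\ |S|\operatorname{tr}D .$$
For diagonal $D$, we have $\Lambda(D)=\operatorname{tr}D$.

### 2.3 A Paired Statistic

Split the subjects into four parts of nearly equal size, labelled I to IV. Within a part, form $n_0\ge n/10$ disjoint pairs of subjects. Take two disjoint blocks of $h=\lfloor m/2\rfloor$ visits, and let $g_{il}$ be the average of $z_{ij}Y_{ij}$ over block $l$. For a pair $(i,i')$ and a direction $v$, define
$$U(v)=\tfrac12\,v^T(g_{i1}-g_{i'1})\;v^T(g_{i2}-g_{i'2}). \tag{3}$$
Differencing subjects removes $\beta$ from the mean, and multiplying independent blocks removes the noise. Both devices are familiar; see Cho, Kley and Li (2025) for the first, and Ahn, Zhang and Lu (2012) and Kong et al. (2020) for the second.

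For $\ell\ge1$, divide the pairs into $\lceil8\ell\rceil$ nearly equal groups. Let $\hat\psi(v)$ be the median of the group means of $U(v)$. Put
$$\psi(v)=v^T\Sigma D\Sigma v,\qquad r(\ell)=\frac{\sqrt{n\ell}+\ell}{N}.$$

**Lemma 1.** *Under A1–A3, $EU(v)=\psi(v)$. For fixed $v$ and $1\le\ell\le cn$, with probability at least $1-e^{-\ell}$,*
$$|\hat\psi(v)-\psi(v)|\le\tfrac12\psi(v)+C\|v\|^2r(\ell). \tag{4}$$

The ideal direction for covariate $k$ is $\Sigma^{-1}e_k$, at which $\psi$ equals $D_{kk}$.

## 3 Algorithm

Without sparsity we cannot expect to estimate $\Sigma^{-1}e_k$. It is enough, however, to find a bounded $w_k$ with $\Sigma w_k$ close to $e_k$ in every coordinate. The debiasing directions of Zhang and Zhang (2014) and Javanmard and Montanari (2014) do this for the sample covariance. We need it for the population covariance. We obtain it by thresholding a stochastic Neumann series, whose unthresholded form appears in Agarwal, Bullins and Hazan (2017).

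Put $\lambda=\sqrt{\log q/N}$ and $t_*=\lceil M^2\log(1/\lambda)\rceil$. Let $\operatorname{soft}(\cdot\,;a)$ denote coordinatewise soft thresholding at level $a$. The constants $K_1,K_2,K_3$ below are sufficiently large and depend only on $M$.

1. **Batches.** From the $N'$ covariate vectors of Part I, form disjoint batches of sizes $N_t=\lfloor N'/\{2(t+1)^2\}\rfloor$, for $0\le t<t_*$. Let $\hat\Sigma_t$ be their second moment matrices.
2. **Directions.** For each $k$, start from $d_0=e_k$ and compute
$$d_{t+1}=\operatorname{soft}\{(I-\hat\Sigma_t/M)d_t;\lambda_t\},\qquad \lambda_t=K_1\|d_t\|\sqrt{\log q/N_t}.$$
Set $w_k=M^{-1}\sum_{t<t_*}d_t$.
3. **Selection.** Compute $\hat\psi$ from Part IV, and select $k$ if $\hat\psi(w_k)>K_2\{r(\ell)+R^2\lambda^2\}$.

Use $\ell=6$ for one test and $\ell=2\log q$ for selection. The total cost is $O(Nq^2)$.

**Proposition 1.** *Under A1–A3, with probability at least $1-1/q$, every $k$ satisfies*
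$$\|w_k\|\le M,\qquad\|\Sigma w_k-e_k\|_\infty\le C\lambda .$$

## 4 Theory

### 4.1 Main Results

**Theorem 1.** *Assume A1–A3.*

*(a) If $\Lambda(D)\le R^2$, the test of Section 3 has both errors at most $0.1$ at $\rho=C(\sqrt n+R^2\log q)/N$. The selector satisfies (2) with probability at least $1-2/q$ at $\rho=C(\sqrt{n\log q}+R^2\log q)/N$.*

*(b) If $q\ge N^3$ and $1\le R^2\le N/\log q$, then*
$$\rho_{\rm test}\{\mathcal P_J(R)\}\asymp\frac{\sqrt n+R^2\log q}{N},\qquad
\rho_{\rm sel}\{\mathcal P_J(R)\}\asymp\frac{\sqrt{n\log q}+R^2\log q}{N}.$$

The lower bounds in Theorems 1–3 use only normal covariates, effects and errors, with $\beta=0$, $\sigma^2=1$ and $D$ of rank at most one. They therefore apply to likelihood methods in a correctly specified model.

**Corollary 1.** *Assume A1–A3.*

*(a) Over all laws with diagonal $D$, the selection threshold is of order $\sqrt{n\log q}/N$, and the algorithm attains it. In contrast, if $q\ge N^3$, no test of $\beta_1=0$ against $\beta_1\ge c$ has both errors at most $0.1$, even when $D=0$.*

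*(b) Let $D$ be unstructured, with every nonzero $D_{kk}\ge C\sqrt{\log q/N}$. The algorithm with $R^2=1/\lambda$ gives $\hat S=S$ with probability at least $1-2/q$. For bounded $m$, this signal strength is of optimal order.*

*(c) Let $n\to\infty$ with $\sigma^2\ge1/M$, $D_{kk}=0$ and $\Lambda(D)\log q=o(\sqrt n)$. Summing over the pairs of Part IV,*
$$\frac{\sum U(w_k)}{\{\sum U(w_k)^2\}^{1/2}}\xrightarrow{d}N(0,1).$$

By part (a), one can learn whether a slope varies without being able to learn whether its mean is zero. The statement about $\beta_1$ is essentially known from Cai and Guo (2017) and Bradic et al. (2022), and is included for comparison. Part (b) needs neither an irrepresentable condition nor an estimate of $\beta$. Part (c) supplies $p$-values.

### 4.2 Improving the Threshold under Sparsity

On $\mathcal P_0(s)$, Theorem 1 gives a price of $\nu/N$, where $\nu=s\log q$. To reduce it, we first screen for the strong random effects and then correct $w_k$ on the screened set. This follows the spirit of double selection (Belloni, Chernozhukov and Hansen, 2014). The screen need not contain $S$. We show only that what it omits is small in operator norm.

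Let $\hat\Sigma$ and $\tilde\Sigma$ be the second moment matrices of the covariates in Parts I and II. Subvectors are padded with zeros where needed. For each nonempty index set of size at most $s$, fix a $1/2$-net of the unit vectors supported on it, with at most $5^s$ points. For $|T|=s$, let $\mathcal N_T$ be the union of the nets over sets disjoint from $T$. Define
$$v(T,u)=u-\hat\Sigma_{TT}^{-1}(\hat\Sigma u)_T,\qquad
\hat T\in\arg\min_{|T|=s}\ \max_{u\in\mathcal N_T}\hat\psi_1\{v(T,u)\}, \tag{5}$$
$$\tilde w_k=w_k-\hat\Sigma_{\hat T\hat T}^{-1}(\tilde\Sigma w_k-e_k)_{\hat T}. \tag{6}$$
Select $k$ if
$$\hat\psi_2(\tilde w_k)>K_3\{r(\ell)+r(\nu)\nu/N\},$$
with $\ell$ as in Section 3.

When $4\nu$ is in the range of Lemma 1, $\hat\psi_1$ is computed from Part III with parameter $4\nu$, and $\hat\psi_2$ from Part IV with parameter $\ell$. Otherwise we use the large-cluster versions defined before Lemma 3.

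**Theorem 2.** *Assume A1–A3, $q\ge N^3$, and*
$$2\le s\le c_1\max(n/\log q,\ N/\log^2q)$$
*for a sufficiently small $c_1=c_1(M)$. Then*
$$\rho_{\rm test}\{\mathcal P_0(s)\}\asymp\frac{\sqrt n}{N}+\frac{\nu(\nu+\sqrt{n\nu})}{N^2},\qquad
\rho_{\rm sel}\{\mathcal P_0(s)\}\asymp\frac{\sqrt{n\log q}}{N}+\frac{\nu(\nu+\sqrt{n\nu})}{N^2}.$$
*The procedure above attains both rates. The upper bounds do not require $q\ge N^3$.*

Within this range, the parametric testing rate $\sqrt n/N$ holds exactly when
$$s\log q=O\{\min(N^{2/3},\ N^{1/2}n^{1/4})\}.$$
The boundary is $N^{2/3}$ whenever $m\le\sqrt n$. It moves toward the fixed effects boundary $\sqrt N$ as the same observations are concentrated in fewer subjects.

### 4.3 A Computational Limit

Step (5) searches over subsets. To show that such a cost is necessary, we use the balanced case of the $k$-part bipartite planted clique conjecture (Brennan and Bresler, 2020, Conjecture 2.3). We work in the usual model with real arithmetic and Gaussian sampling.

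**Hypothesis PC.** Take an $s_0L\times s_0L$ matrix of independent fair bits, with its rows divided into $s_0$ blocks of size $L$. In the planted version, choose one row uniformly from each block and $s_0$ columns uniformly, and set the entries at their intersections to one. Suppose $s_0\to\infty$, $s_0=o(L)$, and $L$ is polynomial in $s_0$. Then no randomized polynomial-time algorithm has acceptance probabilities that differ by at least $1/3$ between the two versions for all large sizes.

**Theorem 3.** *Assume Hypothesis PC. Fix $m\ge2$ and $1/2<\gamma<1$. Let $s=\lceil n^\gamma\rceil$ and $N^3\le q\le n^{O(1)}$. No randomized polynomial-time test of*
$$D_{11}=0\quad\text{against}\quad D_{11}\ge\frac{s}{2n\log^{10}n}$$
*has both errors at most $0.1$ over $\mathcal P_0(s)$ for all large $n$.*

Theorem 1(a) with $R^2=Ms$ matches this bound up to logarithms. For fixed $m$ and $N^3\le q\le n^{O(1)}$, the testing thresholds are therefore as follows, with logarithms omitted.

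| Sparsity $s=\lceil n^\gamma\rceil$ | All tests | Polynomial time, under PC |
|---|---|---|
| $0<\gamma\le1/2$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $1/2<\gamma\le2/3$ | $n^{-1/2}$ | $n^{-(1-\gamma)}$ |
| $2/3<\gamma<1$ | $n^{-3(1-\gamma)/2}$ | $n^{-(1-\gamma)}$ |

## 5 Discussion

The exponent $3/2$ has a simple origin. With $m$ fixed, a sparse combination of covariates can carry an undetectable random slope of variance of order $\sqrt{\nu/n}$. It can also have an undetectable squared correlation of order $\nu/n$ with the covariate under test. The product of the two is the heterogeneity that this covariate can falsely appear to have. Theorem 2 shows that no configuration of the other effects is worse.

The main restriction is A1, under which covariates vary independently over visits with a common covariance. Subject-level covariates, deterministic time trends and subject-specific $\Sigma$ are not covered. The procedures use $M$ and an upper bound $R$ or $s$. Their constants have not been optimized, and no numerical performance is claimed. The sharp price of the other effects for smaller $q$, and the polynomial-time threshold on $\mathcal P_0(s)$ for growing $m$, are not determined here.

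## Supplemental Material

We use three standard facts (Vershynin, 2018, Chapter 2). First, $\|XX'\|_{\psi_1}\le\|X\|_{\psi_2}\|X'\|_{\psi_2}$. Next, for independent centered $X_1,\dots,X_p$, each of the following holds with probability at least $1-2e^{-\ell}$:

- Bernstein's inequality: $|\sum X_i|\le C(\sqrt{p\ell}+\ell)\max_i\|X_i\|_{\psi_1}$.
- Hoeffding's inequality: $|\sum a_iX_i|\le C\|a\|\sqrt\ell\,\max_i\|X_i\|_{\psi_2}$.

### Proof of Lemma 1

Write $U(v)=(\mu+e)(\mu+e')/2$, where $\mu=v^T\Sigma(b_i-b_{i'})$. Given the random effects, $e$ and $e'$ are independent and centered. Each is a difference of two averages of $h$ independent centered terms. With $V=1+\|b_i\|^2+\|b_{i'}\|^2$, it follows that
$$E(e^2\mid b)\le C\|v\|^2V/m,\qquad E(e^4\mid b)\le C\|v\|^4V^2/m^2. \tag{7}$$
Thus $EU=E\mu^2/2=\psi(v)$.

By A1, $E\mu^8\le C\psi(v)^4$. Minkowski's inequality and $\operatorname{tr}D\le M$ give $EV^4\le C$. Therefore $EU^2\le C\{\psi(v)+\|v\|^2/m\}^2$.

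By Chebyshev's inequality, each group mean is within $C\sqrt{\ell/n}\,\{\psi(v)+\|v\|^2/m\}$ of $\psi(v)$ with probability at least $3/4$. The probability that at least half of the $\lceil8\ell\rceil$ groups fail is at most $e^{-\ell}$. For $\ell\le cn$, this gives (4). ∎

### Proof of Proposition 1

Since $\lambda^2\le c_0$ and $t_*=O\{\log(1/\lambda)\}$, every batch satisfies
$$N_t\ge\max\{\log q,\ cN/(t+1)^2\}.$$
The vector $d_t$ is independent of batch $t$. Apply Bernstein's inequality with a union bound over coordinates, $k$ and $t$. With probability at least $1-1/q$, all the inequalities
$$\|(\hat\Sigma_t-\Sigma)d_t/M\|_\infty\le\lambda_t$$
hold.

Let $A=I-\Sigma/M$, so that $\|A\|\le1-M^{-2}$. For scalars with $|e|\le\lambda_t$, the value $\operatorname{soft}(a+e;\lambda_t)$ has modulus at most $|a|$ and lies within $2\lambda_t$ of $a$. Hence
$$\|d_{t+1}\|\le\|Ad_t\|,\qquad\|d_{t+1}-Ad_t\|_\infty\le2\lambda_t .$$
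It follows that $\|d_t\|\le(1-M^{-2})^t$, so $\|w_k\|\le M$ and $\|d_{t_*}\|\le\lambda$. Finally,
$$\Sigma w_k=\sum_{t<t_*}(d_t-Ad_t)=e_k-d_{t_*}+\sum_{t<t_*}(d_{t+1}-Ad_t),$$
and $\sum_t\lambda_t\le C\lambda\sum_t(t+1)(1-M^{-2})^t\le C\lambda$. ∎

### A least favorable family

We combine the idea of hiding one sparse direction in both the design and the coefficients (Cai and Guo, 2017) with a hidden direction likelihood calculation (Diakonikolas, Kane and Stewart, 2017).

Write $z_{ij}=(x_{ij},W_{ij})$, with $x_{ij}$ scalar. Let $u\in\mathbb R^{q-1}$ equal $s_0^{-1/2}$ on a uniformly chosen set of $s_0$ coordinates, and zero elsewhere. For $\kappa,\tau\in(0,1]$ and $\theta\in[0,1]$, take independent variables
$$x_{ij},\epsilon_{ij}\sim N(0,1),\quad\eta_{ij}\sim N(0,1+\theta),\quad\xi_i\sim N(0,\tau),\quad G_{ij}\sim N(0,I_{q-1}).$$
For $\iota\in\{0,1\}$, set
$$Y_{ij}=\xi_i(\kappa x_{ij}+\eta_{ij})+\epsilon_{ij},\quad t_{ij}=(1-\iota)\kappa x_{ij}+\eta_{ij},\quad W_{ij}=t_{ij}u+(I-uu^T)G_{ij}. \tag{8}$$

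Given $u$, this is model (1) with $\beta=0$ and $b_i=\xi_i(\iota\kappa,u)$. The covariance of $(x_{ij},t_{ij})$ has determinant $1+\theta$ and trace at most $4$. Thus $\Sigma$ has its spectrum in $[1/4,4]$, and A1 and A2 hold. Moreover,
$$D_{11}=\iota\tau\kappa^2,\qquad|S|\le s_0+1,\qquad J(D)\le2\sqrt{\tau s_0}. \tag{9}$$

Let $P_\iota$ be the law of the data, averaged over $u$. Let $\mathcal F$ be generated by all the $(x_i,Y_i,|\xi_i|)$, where $x_i,Y_i\in\mathbb R^m$. The law of these variables depends on neither $\iota$ nor $u$. Let $Q$ keep this law and make the $W_{ij}$ independent standard normal vectors.

Put
$$v_i=\frac{1+\theta}{1+(1+\theta)\xi_i^2},\quad a_i=v_i|\xi_i|,\quad\phi_i=1-\iota-v_i\xi_i^2\in[-1,1],\quad p_i=\kappa a_ix_i^TY_i .$$
Given $\mathcal F$, the subjects are independent. By normal conditioning, the sign $\omega_i$ of $\xi_i$ and the vector $t_i$ satisfy
$$E(\omega_i\mid\mathcal F)=\tanh\frac{p_i}{1+\theta},\qquad t_i\mid\mathcal F,\omega_i\sim N(\mu_i,v_iI_m),\qquad\mu_i=\kappa\phi_ix_i+\omega_ia_iY_i. \tag{10}$$

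**Lemma 2.** *Let $\theta=0$ and $\nu_0=s_0\log q$. Suppose $q\ge s_0^3$ and $q$ exceeds an absolute constant. There is an absolute $c_2\in(0,1/2]$ such that, if $\kappa^2\le c_2\nu_0/N$ and $\tau\le c_2r(\nu_0)$, then $\operatorname{TV}(P_\iota,Q)\le0.1$ for $\iota=0,1$.*

**Proof.** For $0\le d<1$, let $f_\mu$ be the density of $N(\mu,1-d)$ relative to $N(0,1)$. If $G$ and $G'$ are standard normal with correlation $\alpha\in[0,1]$, a Gaussian integral gives
$$Ef_\mu(G)f_{\mu'}(G')=(1-\alpha^2d^2)^{-1/2}\exp\frac{\alpha\mu\mu'-\alpha^2d(\mu^2+\mu'^2)/2}{1-\alpha^2d^2}.$$
Since $\mu^2+\mu'^2\ge2\mu\mu'$, the exponent is at most $\alpha\mu\mu'/(1+\alpha d)$. For $d=1-v_i=\xi_i^2/(1+\xi_i^2)$, we also have
$$-\log(1-\alpha^2d^2)\le\frac{\alpha^2d^2}{1-d^2}\le\alpha\xi_i^4 .$$

Let $\mathcal L_u$ be the likelihood ratio of $W$ relative to $Q$, given $\mathcal F$ and $u$. It depends on $W$ only through the $u^TW_{ij}$. With $\alpha=u^Tu'$, the preceding bounds give
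$$E_Q(\mathcal L_u\mathcal L_{u'}\mid\mathcal F)\le\prod_i e^{\alpha m\xi_i^4/2}\,E\big(e^{\alpha_i\mu_i^T\mu_i'}\mid\mathcal F\big). \tag{11}$$
Here $\alpha_i\in[0,\alpha]$ is $\mathcal F$-measurable, and $\mu_i'$ uses a conditionally independent copy $\omega_i'$ of the sign.

Drop the index $i$. Put $A=\kappa^2\|x\|^2$ and $B=a^2\|Y\|^2$, so that $p^2\le AB$. Then
$$\mu^T\mu'=\phi^2A+X,\qquad X=(\omega+\omega')\phi p+\omega\omega'B .$$
We use two bounds. The first is $\mu^T\mu'\le2A+2B$. For the second, (10) gives $E(X\mid\mathcal F)\le2p^2+p^2B$, while $|X|\le2|p|+B$. By Hoeffding's lemma for bounded variables, the logarithm of the last expectation in (11) is at most
$$\alpha(A+6p^2+p^2B+B^2)\le\alpha\{A(1+6B+B^2)+B^2\}.$$

Given $\xi$, the entries of $Y$ are i.i.d. centered normal with variance at most $1+2\xi^2$. Hence $B$ is stochastically smaller than $\xi^2$ times an independent $\chi_m^2$ variable. This gives $EB^j\le C(m\tau)^j$ for $j\le4$. Also $EA^2\le C(m\kappa^2)^2$.

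Use the first bound if $m\tau>1$, and the second otherwise. Then (11) is at most $e^{\alpha\Gamma}$, where $\Gamma\ge0$ is $\mathcal F$-measurable and free of $u$ and $u'$. By the moment bounds and Cauchy–Schwarz,
$$E\Gamma\le C\{N\kappa^2+n\min(m\tau,m^2\tau^2)\}\le Cc_2\nu_0 .$$
For small $c_2$, Markov's inequality gives $\Gamma\le\nu_0/6$ with probability at least $0.95$.

The overlap $s_0\alpha$ is hypergeometric, so its moment generating function is at most that of the corresponding binomial (Hoeffding, 1963). On the event $\Gamma\le\nu_0/6$, therefore,
$$1+\chi^2(P_\iota\,\|\,Q\mid\mathcal F)\le\Big(1+\frac{s_0q^{1/6}}{q-1}\Big)^{s_0}\le\exp(2q^{-1/6}).$$
For large $q$, the conditional total variation distance is then at most $0.05$. Averaging over $\mathcal F$ and discarding the $|\xi_i|$ proves the lemma. ∎

### Proof of Theorem 1

(a) Since $\psi(v)^{1/2}=\|D^{1/2}\Sigma v\|$, Proposition 1 gives
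$$\big|\psi(w_k)^{1/2}-D_{kk}^{1/2}\big|\le\|D^{1/2}(\Sigma w_k-e_k)\|\le C\lambda\Lambda(D)^{1/2}. \tag{12}$$
Apply Lemma 1 conditionally on Part I, and put $\rho_0=r(\ell)+R^2\lambda^2$. If $D_{kk}=0$, then $\hat\psi(w_k)\le C\rho_0$. In general, $\hat\psi(w_k)\ge D_{kk}/4-C\rho_0$.

Thus the rule is correct whenever $D_{kk}=0$ or $D_{kk}$ exceeds a large multiple of $\rho_0$. The failure probability is at most $1/q+e^{-6}$ for one test, and at most $2/q$ for selection. By A3, $r(\ell)\asymp\sqrt{n\ell}/N$ in both cases.

(b) The upper bounds follow from (a) and $\Lambda\le J^2$.

For the first term of each lower bound, take the normal model with $\Sigma=I$, $\beta=0$ and $\sigma^2=1$. The Kullback–Leibler divergence of $D=\rho e_ke_k^T$ from $D=0$ is
$$\frac n2E\{\rho\chi_m^2-\log(1+\rho\chi_m^2)\}\le\frac{n\rho^2m(m+2)}4\le\frac{nm^2\rho^2}{2}.$$
Pinsker's inequality, and Fano's inequality over $k=1,\dots,q$, give respectively
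$$\rho_{\rm test}\ge c\sqrt n/N,\qquad\rho_{\rm sel}\ge c\sqrt{n\log q}/N. \tag{13}$$
The matrices used here are diagonal, with $|S|\le1$ and $J(D)\le1$.

For the second term, take $s_0=\lfloor N/\log q\rfloor$. Then $\nu_0\ge N/2$, $r(\nu_0)\ge1/2$ and $R^2\le2s_0$. Lemma 2 applies with $\kappa^2=c_2/2$ and $\tau=c_2R^2/(4s_0)$. By (9), both families lie in $\mathcal P_J(R)$, and the alternative has $D_{11}\ge cR^2\log q/N$.

Lemma 2 gives $\operatorname{TV}(P_0,P_1)\le0.2$, whereas a test with both errors at most $0.1$ would force this distance to be at least $0.8$. Since $\rho_{\rm sel}\ge\rho_{\rm test}$, both lower bounds follow. ∎

### Proof of Corollary 1

(a) For the selection threshold, use Theorem 1(a) with $R^2=M$, together with (13).

For the claim about $\beta_1$, set $\xi_i\equiv\sqrt\tau$ and $\theta=0$ in (8). Then $D=0$ and $\beta=\sqrt\tau(\iota\kappa,u)$. The proof of Lemma 2 applies with $\omega_i=\omega_i'=1$ and its first bound, giving $E\Gamma\le CN(\kappa^2+\tau)$. Take $s_0=\lfloor N/\log q\rfloor$, and let $\kappa$ and $\tau$ be small constants.

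(b) If every nonzero variance is at least $\rho$, then $J(D)\le\operatorname{tr}D/\sqrt\rho$. For $\rho=C\lambda$ with $C\ge M^2$, this gives $J(D)^2\le1/\lambda$. Theorem 1(a) then has a threshold of order $\lambda$, which lies below $\rho$ when $C$ is large. Optimality for bounded $m$ follows from the Fano argument for (13).

(c) Condition on Part I, within the event of Proposition 1. The variables $mU(w_k)$ are i.i.d. By (12), their mean is $O\{\Lambda(D)\log q/n\}=o(n^{-1/2})$. By (7) and the moment bounds after it, their fourth moments are bounded.

Since $(\Sigma w_k)_k\ge1/2$, we have $w_k^T\Sigma w_k\ge c$. Thus $E(e^2\mid b)\ge2\sigma^2w_k^T\Sigma w_k/h\ge c/m$, and the second moment of $mU(w_k)$ is bounded below. Lyapunov's theorem for the numerator and Chebyshev's inequality for the denominator finish the proof. ∎

### Statistics for large clusters

When $\nu$ exceeds a small multiple of $n$, there are too few subjects for the median in Lemma 1. We then split visits instead of subjects, and target the realized random effects.

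In Part IV, form five disjoint blocks of $h=\lfloor m/5\rfloor$ visits, numbered $0$ to $4$. Let $y_{il}$ be the mean of $Y_{ij}^2$ over block $l$. Retain a pair if both members have $y_{i0}\le K_4$, where $K_4=K_4(M)$ is large. Define
$$\Delta=\frac1{2n_0}\sum_{\rm retained}(b_i-b_{i'})(b_i-b_{i'})^T .$$
Let $\hat\psi_1(v)=n_0^{-1}\sum_{\rm retained}U(v)$, computed from blocks 1 and 2. Define $\hat\psi_2$ in the same way from blocks 3 and 4. Let $\mathcal G$ be generated by the random effects and block 0 of Part IV. The two statistics are independent given $\mathcal G$.

**Lemma 3.** *Assume A1–A3 and $m\ge C\log q$. There is an event in $\mathcal G$ of probability at least $1-2/q$ on which the following hold.*

*(i) $\operatorname{tr}\Delta\le C$, and $\Delta_{kk}\ge cD_{kk}$ for every $k$.*

*(ii) Condition on $\mathcal G$, and replace $\psi(v)$ by $v^T\Sigma\Delta\Sigma v$. Each statistic has an exceptional event of probability at most $1/q$, determined by its own blocks and not depending on $v$. For fixed $v$ and any $\ell\ge1$, the probability that (4) fails outside this event is at most $6e^{-\ell}$.*

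**Proof.** Let $V_i=E(Y_{ij}^2\mid b_i)$. Given $b_i$, Bernstein's inequality shows that $V_i/2\le y_{il}\le2V_i$, except with probability $q^{-4}$. Hence, with probability at least $1-1/q$, every retained subject has $V_i\le2K_4$. By A2, this bounds $\|\beta+b_i\|$, and therefore $\operatorname{tr}\Delta$.

By the Paley–Zygmund inequality, $(b_{ik}-b_{i'k})^2\ge D_{kk}$ with probability at least some $c_3(M)>0$. By Markov's inequality, a pair is discarded with probability at most $2M^2/K_4\le c_3/2$. A binomial tail bound and A3 show that at least $c_3n_0/4$ retained pairs satisfy the former inequality, except with probability $q^{-2}$. A union bound over $k$ proves (i).

For (ii), take $\|v\|=1$. For a retained subject and a block $l\ge1$, put
$$f=v^T\{g_{il}-\Sigma(\beta+b_i)\},\qquad\bar f=f\,1(y_{il}\le4K_4).$$
For $t$ up to any fixed constant, Bernstein's inequality gives $P(|f|>t\mid\mathcal G)\le2e^{-cht^2}$. By Cauchy–Schwarz,
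$$|\bar f|\le C+C\Big\{h^{-1}\sum_j(v^Tz_{ij})^2\Big\}^{1/2}.$$
Bernstein's inequality for this sum of squares gives the same tail bound for $\bar f$ at all larger $t$. Thus $\|\bar f\|_{\psi_2}\le C/\sqrt m$ conditionally. Since $f$ is centered, Cauchy–Schwarz also gives $|E(\bar f\mid\mathcal G)|\le Cq^{-2}/\sqrt m$.

Let the exceptional event be that some indicator vanishes. Its probability is at most $1/q$. Outside it,
$$\hat\psi_1(v)-\psi(v)=\frac1{2n_0}\sum_{\rm retained}\{\mu(\bar e+\bar e')+\bar e\bar e'\}.$$
Here $\mu=v^T\Sigma(b_i-b_{i'})$, so $\sum\mu^2=2n_0\psi(v)$. The variables $\bar e$ and $\bar e'$ are conditionally independent, and each is a difference of two variables $\bar f$.

Hoeffding's inequality bounds the linear terms by $C\sqrt{\psi(v)\ell/N}$. Bernstein's inequality bounds the product term by $Cr(\ell)$. The nonzero means are absorbed in these bounds because $q\ge n$. Finally, $C\sqrt{\psi\ell/N}\le\psi/2+C'\ell/N$, which gives (4). The same argument applies to $\hat\psi_2$. ∎

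### Proof of Theorem 2

*Lower bounds.* Apply Lemma 2 with $s_0=s-1$, $\kappa^2=c_2\nu_0/N$ and $\tau=c_2r(\nu_0)$. Both parameters are at most one, since $\nu_0\le N$. By (9), the two families lie in $\mathcal P_0(s)$ and are separated by
$$\tau\kappa^2\asymp\frac{\nu(\nu+\sqrt{n\nu})}{N^2}.$$
Combine this with (13).

*Preparation for the upper bounds.* If $4\nu$ is in the range of Lemma 1, put $\Delta=D$. Otherwise $\nu\ge cn$, and the assumption on $s$ forces $m\ge(c/c_1)\log q$. For small $c_1$, Lemma 3 then applies, and we condition on $\mathcal G$ within its good event.

In either case, $\Delta$ vanishes outside $S\times S$, $\operatorname{tr}\Delta\le C$ and $\Delta_{kk}\ge cD_{kk}$. From now on, $\psi(v)=\|\Delta^{1/2}\Sigma v\|^2$.

Put $\delta^2=\nu/N$, so that $\delta^2\le\min\{c_1,r(\nu)\}$. Bernstein's inequality on $1/4$-nets gives, with probability at least $1-1/q$,
$$\|(\hat\Sigma-\Sigma)_{AA}\|\le C\delta\le\frac1{2M}\qquad\text{for all }|A|\le2s. \tag{14}$$
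The vectors $v(T,u)$ in (5) then have bounded norm. They depend only on Part I, and there are at most $e^{3\nu}$ of them. Except with probability $C/q$, the statistic $\hat\psi_1$ satisfies (4) with parameter $4\nu$ at all of them. We work on these events and on that of Proposition 1.

*Step 1: the omitted effects are small.* Choose $T\supseteq S$ with $|T|=s$. For $v=v(T,u)$ we have $(\hat\Sigma v)_T=0$, so (14) gives $\psi(v)\le C\delta^2$. The criterion in (5) is therefore at most $Cr(\nu)$ at $T$, and hence at $\hat T$. By (4),
$$\psi\{v(\hat T,u)\}\le Cr(\nu)\qquad\text{for all }u\in\mathcal N_{\hat T}.$$

Let $O=S\setminus\hat T$. The map $u\mapsto\psi\{v(\hat T,u)\}^{1/2}$ is a seminorm, so the last bound extends from the net to every unit vector supported on $O$.

For such $u$, the vector $\hat\Sigma v(\hat T,u)$ is zero on $\hat T$ and equals $Hu$ on $O$, where
$$H=\hat\Sigma_{OO}-\hat\Sigma_{O\hat T}\hat\Sigma_{\hat T\hat T}^{-1}\hat\Sigma_{\hat TO}\succeq\frac{I}{2M}.$$
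On $\hat T\cup O$, which contains $S$, this vector differs from $\Sigma v(\hat T,u)$ by at most $C\delta$ in norm. Thus $\|\Delta_{OO}^{1/2}Hu\|\le Cr(\nu)^{1/2}$, and
$$\|\Delta_{OO}\|\le Cr(\nu). \tag{15}$$

*Step 2: the corrected direction.* Write $T=\hat T$, $a=\Sigma w_k-e_k$ and $\zeta=(\tilde\Sigma-\Sigma)w_k$. By (6),
$$\Sigma\tilde w_k-e_k=a'-\Sigma_{\cdot T}\hat\Sigma_{TT}^{-1}\zeta_T,\qquad a'=a-\Sigma_{\cdot T}\hat\Sigma_{TT}^{-1}a_T .$$
Proposition 1 gives $\|a_{T\cup O}\|\le C\delta$, so $\|a'_O\|\le C\delta$. By (14),
$$\|a'_T\|=\|(\hat\Sigma-\Sigma)_{TT}\hat\Sigma_{TT}^{-1}a_T\|\le C\delta^2 .$$
Together with (15), these bounds yield
$$\|\Delta^{1/2}a'\|\le C\delta^2+C\delta\,r(\nu)^{1/2}\le C\delta\,r(\nu)^{1/2}. \tag{16}$$

Now condition on everything except Part II. For a fixed vector $f$ and $2\le\ell\le N$, Bernstein's inequality gives $\|f^T\zeta\|_{L^\ell}\le C\|f\|\sqrt{\ell/N}$. For a fixed matrix $F$, apply this to each row, then use Minkowski's inequality in $L^{\ell/2}$ and Markov's inequality. With probability at least $1-e^{-\ell}$,
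$$\|F\zeta\|\le C\|F\|_{\rm F}\sqrt{\ell/N}.$$

The map $\zeta\mapsto\zeta_T$ has Frobenius norm $\sqrt s$. Since $\ell\le2\log q$, this gives $\|\zeta_T\|\le C\delta$, and hence $\|\tilde w_k\|\le C$. The map $\zeta\mapsto\Delta^{1/2}\Sigma_{\cdot T}\hat\Sigma_{TT}^{-1}\zeta_T$ has bounded Frobenius norm, because $\operatorname{tr}\Delta\le C$. Combining this with (16),
$$\big|\psi(\tilde w_k)^{1/2}-\Delta_{kk}^{1/2}\big|\le C\{\delta\,r(\nu)^{1/2}+\sqrt{\ell/N}\}.$$

*Step 3: the decision.* The vector $\tilde w_k$ is independent of $\hat\psi_2$, conditionally on $\mathcal G$ in the large-cluster case. Apply (4), and put $\rho_1=r(\ell)+\delta^2r(\nu)$. If $D_{kk}=0$, then $\Delta_{kk}=0$ and $\hat\psi_2(\tilde w_k)\le C\rho_1$. In general, $\hat\psi_2(\tilde w_k)\ge cD_{kk}-C\rho_1$.

The events common to all $k$ fail with probability at most $C/q$. Each $k$ adds at most $8e^{-\ell}$. Taking $\ell=6$ for testing and $\ell=2\log q$ for selection proves the upper bounds. ∎

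### Proof of Theorem 3

The reduction uses the conversion of bits to Gaussians of Ma and Wu (2015), and a version of the dense Bernoulli rotations of Brennan and Bresler (2020). The columns of our rotation are drawn from the conditional law (10). Constants may now depend on $m$ and $\gamma$.

In (8), take
$$s_0=s-1,\qquad\theta=\log^{-4}n,\qquad\tau=\log^{-6}n,\qquad\kappa^2=\theta s_0/n,$$
and put $L=s_0\lceil\log n\rceil$. For large $n$, we have $\sqrt n\le s_0\le n$, $s_0L\le q-1$ and $\tau\kappa^2\ge s/(2n\log^{10}n)$.

For each $\iota$ we construct a randomized polynomial-time map. Up to total variation $o(1)$, it sends the unplanted matrix to $Q$ and the planted matrix to $P_\iota$.

*Step 1: Gaussian entries.* Let $\mu_*=c/\sqrt{\log n}$, and let $\varphi$ be the standard normal density. Replace each one by a $N(\mu_*,1)$ draw. Replace each zero, by rejection sampling, with a draw from the density proportional to $\{2\varphi(t)-\varphi(t-\mu_*)\}_+$.

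The expression in braces is negative only for $t>\log2/\mu_*$. For small $c$, its negative part therefore has mass at most $n^{-6}$. A fair bit thus becomes $N(0,1)$ up to total variation $O(n^{-6})$. There are $O(n^4\log^2n)$ entries, so the total error is $o(1)$.

Append standard normal columns to reach $q-1$ columns, and permute the columns uniformly. Up to the error above, row block $l$ is now an $L\times(q-1)$ matrix $X_l$ of standard noise. In the planted case it has the added mean $\mu_*\sqrt{s_0}\,e_{j_l}u^T$, where $j_l$ is its planted row.

*Step 2: the rotation.* Generate the variables defining $\mathcal F$. With probability $1-o(1)$, all $\xi_i^2\le\theta/2$, and all $|x_{ij}|$ and $|Y_{ij}|$ are at most $C\sqrt{\log n}$. On this event, $1\le v_i\le1+\theta$ and $a_i^2\le2\theta$.

By (10), the conditional law of $t_i$ is then that of $h_i$ plus independent $N(0,I_m)$ noise, where
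$$h_i=\mu_i+\sqrt{v_i-1}\,G_i',\qquad G_i'\sim N(0,I_m),$$
and the sign in $\mu_i$ is drawn from its conditional law.

Divide the subjects into $s_0$ groups, each with at most $2n/s_0$ members. For group $l$, stack the $h_i$ into a vector of length $n_l\le2mn/s_0\le2ms_0$. Let $H_l$ have $L$ conditionally independent copies of this vector as its columns.

By (10), the entries of $E(H_l\mid\mathcal F)$ are at most $C\kappa\sqrt{\log n}$ in modulus. Hence
$$\|E(H_l\mid\mathcal F)\|^2\le CLn_l\kappa^2\log n\le C\theta s_0\log^2n .$$
For unit vectors $y$ and $y'$, the variable $y^T\{H_l-E(H_l\mid\mathcal F)\}y'$ is conditionally sub-Gaussian. Its variance proxy is at most $C\max_i(a_i^2\|Y_i\|^2+\theta)\le C\theta\log n$. A union bound over two $1/4$-nets gives, with probability at least $1-2e^{-L}$,
$$\|H_l-E(H_l\mid\mathcal F)\|^2\le C\theta(L+n_l)\log n\le C\theta s_0\log^2n .$$
Since $\theta\log^2n=o(\mu_*^2)$, all the matrices $\bar H_l=H_l/(\mu_*\sqrt{s_0})$ have norm at most one with probability $1-o(1)$. If any of these events fails, return an arbitrary data set.

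*Step 3: the output.* Take the remaining covariates of group $l$ to be
$$W^{(l)}=\bar H_lX_l+(I-\bar H_l\bar H_l^T)^{1/2}G^{(l)},$$
where $G^{(l)}$ is fresh standard noise. Given $\mathcal F$ and the $H_l$, the noise in $W^{(l)}$ is exactly standard normal.

The unplanted case therefore gives $Q$. In the planted case, the added mean is $(H_le_{j_l})u^T$. The column $H_le_{j_l}$ has the conditional law of the stacked $h_i$, independently across groups. The output therefore has law $P_\iota$, up to the $o(1)$ errors above.

*Step 4: the contradiction.* Suppose that a test $\Phi$ as in the theorem exists. Then $P_0(\Phi=1)\le0.1$ and $P_1(\Phi=1)\ge0.9$.

Since $Q$ can be simulated, we can estimate $Q(\Phi=1)$ to within $0.01$ with probability $1-o(1)$. If the estimate is at most $1/2$, apply the map with $\iota=1$ and report $\Phi$. Otherwise, apply it with $\iota=0$ and report $1-\Phi$. The planted and unplanted acceptance probabilities then differ by at least $0.39-o(1)$, contradicting Hypothesis PC. ∎
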